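# Which Bayes Factors Use the Data Only Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordinary Bayes factor reaches the value $k$ against the model that generated the data with probability at most $1/k$. We determine which of its variants keep such a guarantee, at every sample size, over all pairs of models with proper priors and conditionally independent observations.

For a product of real powers of tempered subsample Bayes factors, the worst-case probability of misleading evidence is known exactly. It equals $k^{-1/u}$, for an explicit index $u$, if the product can be written with disjoint training and test samples and nonnegative exponents. Otherwise it equals one.

A nonnegative lower semicontinuous function of the untempered subsample Bayes factors has null expectation at most one for all pairs if and only if it is bounded by an arithmetic intrinsic Bayes factor whose real weights depend on the training samples. Already with three observations, such Bayes factors need not arise from sequential betting.

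When the null model is simple, the tail exponent of a cross-validatory product is given by a ratio of entropies. Every balanced linear information inequality is then equivalent to the validity of a Bayes factor. With four or more observations, no finite list of linear conditions on the exponents describes the valid products.

# Chapter 1. Introduction

The ordinary Bayes factor compares two models as they stand before any data are seen, which makes it sensitive to their priors. Many replacements update the priors first and compare predictions afterwards. They include the pseudo (Geisser and Eddy, 1979), posterior (Aitkin, 1991), fractional (O'Hagan, 1995) and intrinsic (Berger and Pericchi, 1996) Bayes factors. Gelfand and Dey (1994) organized such proposals around the density of a test sample given a training sample. Zhou (2011, Chapter 4) uses their class to separate original from fitted models, adds a predictive Bayes factor, and reads it on a scale of Jeffreys' type.

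### Single use vs double use

These proposals are often judged by whether they use the data twice, but counting appearances does not settle the matter. In the pseudo Bayes factor no observation predicts itself, yet each one enters all $n$ factors. The logarithm of the ordinary Bayes factor is itself a sum of cross-validation scores over all splits.

There is an operational test. Whatever the two models, the ordinary Bayes factor has expectation one under the null model, so strongly misleading values are rare. A variant that always has null expectation at most one may fairly be said to use the data only once.

### The goal of the study

We ask which Bayes factors built from training and test samples pass this test, and on what scale the others can be read without knowing the models.

### The structure of the article

Chapter 2 answers both questions for products. Chapter 3 treats general functions of the subsample Bayes factors. Chapter 4 turns to simple null models, where the answer involves the linear inequalities for Shannon entropy. Chapter 5 discusses the scope of the results.

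### Notation

Let $U=\{1,\dots,n\}$, and let $y_S$ be the subsample indexed by $S\subseteq U$. A model $M_j$, $j=0,1$, has a proper prior $\pi_j$. Given $\theta$, the observations are independent with strictly positive densities $g_{j,i}(y_i|\theta)$, relative to measures common to both models. We write $P_j$ and $E_j$ for the prior predictive law and its expectation.

For $\alpha\in[0,\infty)^n$ put

$$m_j(\alpha)=\int\prod_i g_{j,i}(y_i|\theta)^{\alpha_i}\,\pi_j(d\theta),\qquad L_\alpha=\frac{m_1(\alpha)}{m_0(\alpha)}.$$

We consider only pairs of models for which the integrals in use are almost surely finite. A set is identified with its indicator vector, so $L_S$ is the ordinary Bayes factor of $y_S$ and $L_\emptyset=1$. The Gelfand–Dey factor with test sample $A$ and training sample $S$ is

$$[A|S]=\frac{p_1(y_A|y_S)}{p_0(y_A|y_S)}=\frac{L_{A+S}}{L_S}.$$

Observations in $A\cap S$ enter $L_{A+S}$ twice.

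# Chapter 2. Products of Predictive Densities

## 2.1 Misleading evidence: a model-free check

A *scheme* $w$ is a finitely supported real function on $[0,\infty)^n\setminus\{0\}$. Its Bayes factor is

$$B_w=\prod_\alpha L_\alpha^{w_\alpha}.$$

The examples to keep in mind are:

- the posterior Bayes factor $[U|U]$;
- the pseudo Bayes factor $\prod_i[i|U\setminus i]$;
- the fractional Bayes factor $L_U/L_{bU}$, with $0<b<1$;
- the geometric intrinsic Bayes factor, which is the geometric mean of $[U\setminus S|S]$ over $|S|=r$;
- the product $\prod_i[i|U]$, which is the predictive Bayes factor before its penalty is applied.

A nonnegative statistic, defined by one formula for all models, is *valid* if its $E_0$-expectation is at most one for every pair of models. The worst-case probability of misleading evidence is

$$\rho_w(k)=\sup_{M_0,M_1}P_0(B_w\ge k),\qquad k>1.$$

## 2.2 Earlier results on validity

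### Prequential and split likelihood ratios

The bound $1/k$ for the ordinary Bayes factor is classical (Kerridge, 1963; Royall, 2000). Polson et al. (2026) and Chugg et al. (2026) discuss it in the language of e-values. The factorization into one-step predictions is the basis of Dawid (1984), and Fong and Holmes (2020) average it over orderings to obtain cross-validation scores. Wasserman et al. (2020) use split likelihood ratios and their averages. These works give sufficient conditions for validity. We know of no converse for subsample Bayes factors.

### Merging e-values

Vovk and Wang (2024) show that test martingales dominate all valid ways of merging e-values that arrive in one fixed order. Related dualities are due to Beiglböck and Nutz (2014) and Larsson et al. (2025). Chapter 3 proves a duality of this kind for all subsamples at once.

### Entropy inequalities

Ibinson et al. (2007) used secret sharing to show that monotonicity is the only constraint on the relative entropies of marginals. Lemmas 2c and 3b adapt their idea, with the sharing scheme of Benaloh and Leichter (1990).

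The passage between integral and entropy inequalities in Chapter 4 is a standard method (Carlen and Cordero-Erausquin, 2009; Liu et al., 2018). Abo Khamis et al. (2017) met non-Shannon inequalities in a formally similar problem about database joins.

## 2.3 The scale of evidence

Let $e_S$ be the scheme with $B_{e_S}=L_S$, and put $e_\emptyset=0$.

A scheme is *cross-validatory* if it is a nonnegative combination of the schemes $e_{A\cup S}-e_S$ with $A\cap S=\emptyset$. It is *prequential* if, for some ordering $i_1,\dots,i_n$, its Bayes factor is the product of some of the factors $[i_r|i_1,\dots,i_{r-1}]$. The empty product is allowed.

An *up-set* is a family $\mathcal A$ of nonempty subsets of $U$ that is closed under taking supersets. Put

$$w(\mathcal A)=\sum_{S\in\mathcal A}w_S,\qquad u(w)=\max_{\mathcal A}w(\mathcal A).$$

**Theorem 2.1.** *Let $w\neq0$ be a scheme and let $k>1$.*

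*(a) If $w$ is cross-validatory, then $u(w)>0$ and $\rho_w(k)=k^{-1/u(w)}$.*

*(b) Otherwise $\rho_w(k)=1$.*

*(c) The following are equivalent:*

1. *$B_w$ is valid;*
2. *$E_0B_w$ is bounded over all pairs of models;*
3. *$w$ is cross-validatory and $u(w)\le1$;*
4. *$w$ is a convex combination of prequential schemes.*

*The values in (a) and (b) are unchanged if only normal linear models with vector responses are allowed, with priors that are Gaussian except possibly for one two-point coefficient. If only models that are i.i.d. given $\theta$ are allowed, the values fall by a factor of at most $n^n$, and (c) is unchanged.*

The index $u(w)$ thus measures how many times the data are used. The root $B_w^{1/u(w)}$ may be read on the usual scale, and no larger power may. In case (b), no constant penalty and no change of scale gives a guarantee. That case contains the posterior and fractional Bayes factors, the unpenalized predictive Bayes factor, and any product in which a repeated or fractional likelihood fails to cancel.

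The proof rests on four lemmas.

**Lemma 2a.** *A scheme is cross-validatory if and only if it is supported on sets and $w(\mathcal A)\ge0$ for every up-set. It can then be written as $\sum_{S,\,i\notin S}c(S,i)(e_{S\cup i}-e_S)$ with $c\ge0$.*

*Proof.* By telescoping, the vectors $e_{S\cup i}-e_S$ generate the cone of cross-validatory schemes. The dual cone consists of the nondecreasing set functions $h$ with $h(\emptyset)=0$. Each such $h$ is a nonnegative combination of the indicators of its level sets $\{h>t\}$, $t\ge0$, and these are up-sets. A finitely generated cone equals its bidual. □

**Lemma 2b.** *A cross-validatory scheme with $u(w)\le1$ is a convex combination of prequential schemes. Every such combination is valid.*

*Proof.* Every nonempty up-set contains $U$, so Lemma 2a applies to both $w$ and $e_U-w$. Let $c$ and $c'$ be the resulting coefficients, and put $\phi=c+c'$. Then

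$$\sum\phi(S,i)(e_{S\cup i}-e_S)=e_U,$$

so $\phi$ is a unit flow from $\emptyset$ to $U$ along the edges $S\to S\cup i$.

Start at $\emptyset$ and choose each next edge with probability proportional to $\phi$. By induction on $|S|$, the edge $(S,i)$ is traversed with probability $\phi(S,i)$. Keep a traversed edge with probability $c(S,i)/\phi(S,i)$. The kept edges form a random prequential scheme with mean $w$.

A prequential product has $E_0$-expectation one, as we see by integrating out the observations in reverse order. A weighted geometric mean of such products is at most the corresponding arithmetic mean. □

**Lemma 2c.** *Let $\mathcal A$ be a nonempty up-set and let $p,q\in(0,1)$. There are pairs of normal linear models, indexed by $\tau$, with a coefficient $s\in\{0,1\}$ that equals one with prior probability $p$ under $M_0$, and with the following property. For every $w$ supported on sets, $B_w-R^{w(\mathcal A)}\to0$ in probability under $M_0$ as $\tau\to\infty$. Here $R=q/p$ if $s=1$, and $R=(1-q)/(1-p)$ if $s=0$.*

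*Proof.* For each minimal set $T\in\mathcal A$, let $G$ be the orthogonal projection of $\mathbb R^T$ onto the vectors with zero sum. Form independent blocks, given $s$, by

$$y^{T}=\frac{s}{|T|}\mathbf 1+\xi^T+\varepsilon^T,\qquad \xi^T\sim N(0,\tau G),\quad \varepsilon^T\sim N(0,\tau^{-1}I).$$

The $\xi^T$ are nuisance coefficients. Observation $i$ collects the $i$th coordinates of all blocks containing $i$. If there are none, it is an irrelevant $N(0,1)$ variable. The two models differ only in the prior probability of $s=1$, which is $q$ under $M_1$.

Let $\Lambda_S$ be the likelihood ratio of $y_S$ for $s=1$ against $s=0$. This is a Gaussian shift, and its squared Mahalanobis distance is a sum over blocks. A block with $T\subseteq S$ contributes $\tau/|T|$. Any other block contributes $O(1/\tau)$, because proper principal submatrices of $G$ are positive definite.

Hence $\Lambda_S\to1$ if $S\notin\mathcal A$. If $S\in\mathcal A$, then $\Lambda_S$ tends to $\infty$ or $0$ according as $s=1$ or $s=0$. Since

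$$L_S=\frac{q\Lambda_S+1-q}{p\Lambda_S+1-p},$$

$L_S$ tends to $R$ on $\mathcal A$ and to $1$ off it. □

**Lemma 2d.** *Suppose $w_\alpha\ne0$ for some $\alpha\notin\{0,1\}^n$. Then there are two normal linear models with Gaussian priors such that $P_0=P_1$ and $E_0\log B_w>0$.*

*Proof.* Among the supports of the non-binary $\alpha$ with $w_\alpha\neq0$, choose one, $T$, that is maximal under inclusion. Take $a_i>0$, $i\in T$, with sum one. Let $D=\operatorname{diag}(a)$, and let $G$ be as in Lemma 2c. For $0<d<1$ define the model $M(d)$ by

$$y_T|\theta\sim N(\theta,dD),\qquad\theta\sim N\big(0,(1-d)D+\tau G\big),$$

with the other observations independent $N(0,1)$. For every $d$ we have $y_T\sim N(0,\Sigma)$, where $\Sigma=D+\tau G$.

Fix $\alpha$. Put $S=T\cap\operatorname{supp}\alpha$ and $\beta_i=1/\alpha_i-1$ for $i\in S$. A power of a normal density is a multiple of a normal density. Therefore, up to a factor free of $d$,

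$$m(\alpha)=d^{\gamma_\alpha}N(y_S;0,V),\qquad V=\tau G_S+\Delta,$$

where $\Delta=\operatorname{diag}\{a_i(1+d\beta_i)\}_{i\in S}$ and $\gamma_\alpha=\frac12\sum_{i\in S}(1-\alpha_i)$. Up to terms free of $d$,

$$E\log m(\alpha)=\gamma_\alpha\log d-\tfrac12\{\log\det V+\operatorname{tr}(V^{-1}\Sigma_S)\}.$$

Let $\tau\to\infty$. If $S\neq T$, then $G_S$ is positive definite, and the expression in braces equals $|S|\log\tau+\log\det G_S+|S|+o(1)$. Its dependence on $d$ vanishes in the limit.

If $S=T$, put $b_\alpha=\sum_{i\in T} a_i\beta_i$, so that $\mathbf 1'\Delta\mathbf 1=1+db_\alpha$. Splitting $\mathbb R^T$ along $\mathbf 1$ and its orthogonal complement gives

$$\det V\sim\frac{\tau^{|T|-1}(1+db_\alpha)}{|T|},\qquad V^{-1}\to\frac{\mathbf 1\mathbf 1'}{1+db_\alpha}.$$

Since $\Sigma=V+D-\Delta$, the trace tends to $|T|-1+(1+db_\alpha)^{-1}$.

For $M_1=M(d)$ and $M_0=M(d')$ we conclude that $E_0\log B_w\to F(d)-F(d')$, where

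$$F(d)=\Big(\sum_\alpha w_\alpha\gamma_\alpha\Big)\log d-\frac12\sum_{\operatorname{supp}\alpha\supseteq T}w_\alpha\Big\{\log(1+db_\alpha)+\frac1{1+db_\alpha}\Big\}.$$

In the last sum, the binary vectors have $b_\alpha=0$. By maximality, the other vectors with $w_\alpha\ne0$ have support exactly $T$, so their vectors $\beta$ are distinct and nonzero. Choosing $a$ outside finitely many hyperplanes makes their $b_\alpha$ distinct and nonzero.

The rational function $F'$ then has a double pole at each of these points $-1/b_\alpha$, so $F$ is not constant on $(0,1)$. Choose $d,d'$ with $F(d)>F(d')$, and take $\tau$ large. □

*Proof of Theorem 2.1.* (a) Indicators of up-sets span all functions on nonempty sets. Hence $w\ne0$ and Lemma 2a give $u=u(w)>0$. By Lemma 2b, $B_w^{1/u}$ is valid, and Markov's inequality gives $\rho_w(k)\le k^{-1/u}$.

For the reverse inequality, apply Lemma 2c to a maximizing up-set, with $p<qk^{-1/u}$. On $s=1$ we have $R^u>k$, so $\rho_w(k)\ge p$. Now let $q\uparrow1$ and $p\uparrow k^{-1/u}$.

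(b) By Lemma 2a there are two cases. Suppose first that $w$ is supported on sets and that $w(\mathcal A)<0$ for some up-set. In Lemma 2c fix $p$ and take $q$ near one. Then $R^{w(\mathcal A)}>k$ on $s=0$, so $\rho_w(k)\ge1-p$ for every $p$.

Suppose instead that $w$ is not supported on sets. Take $N$ independent copies of the models in Lemma 2d, and let observation $i$ collect its $N$ copies. Then $\log B_w$ is a sum of $N$ i.i.d. variables with positive mean, so $P_0(B_w\ge k)\to1$.

(c) Lemma 2b gives $3\Rightarrow4\Rightarrow1$, and $1\Rightarrow2$ is trivial. If 3 fails, then $k\rho_w(k)$ is unbounded by (a) and (b), so 2 fails.

It remains to treat i.i.d. models. Given any pair, let each observation be $(J,x)$, where $J$ is uniform on $U$ and $x$ has density $g_{j,J}(\cdot|\theta)$. With probability $n^{-n}$ the $i$th label equals $i$ for every $i$. On that event the data have their original law and every $L_\alpha$ has its original value. □

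For schemes that treat the observations symmetrically, the index is immediate. Let $\bar\ell_r$ be the average of $\log[i|S]$ over all $S$ of size $r$ and all $i\notin S$.

**Corollary 2.2.** *Let $\log B_w=\sum_{r=0}^{n-1}c_r\bar\ell_r$, with all $c_r\ge0$ and not all zero. Then $u(w)=\max_rc_r$. The value $\rho_w(k)$ is approached by polynomial regressions with i.i.d. random design. Among valid schemes of this form with $c_r=0$ for $r<r_0$, the geometric intrinsic Bayes factor with training size $r_0$ maximizes $E_1\log B_w$ for every pair of models.*

*Proof.* Let $f_r$ be the fraction of sets of size $r$ that belong to a nonempty up-set $\mathcal A$. It increases from $0$ to $1$, and

$$w(\mathcal A)=\sum_r c_r(f_{r+1}-f_r).$$

The maximum is attained by a family $\{S:|S|>r\}$.

To realize this family, draw $x_i$ uniformly on $(0,1)$ and let the response be $\sum_{l<r}\xi_lx_i^l+sx_i^r+\varepsilon_i$, with $\xi_l\sim N(0,\tau)$ and $\varepsilon_i\sim N(0,\tau^{-1})$. By the Vandermonde determinant, the Mahalanobis distance in Lemma 2c tends to $0$ for $|S|\le r$ and to $\infty$ for $|S|>r$. The rest of that proof applies unchanged.

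Finally, $E_1\bar\ell_r\ge0$, since it is an average of conditional Kullback–Leibler divergences. The best valid choice is therefore $c_r=1$ for all $r\ge r_0$. This sum telescopes to the logarithm of the geometric intrinsic Bayes factor. □

The pseudo Bayes factor has $c_{n-1}=n$, so its model-free scale is that of its $n$th root.

## 2.4 A simple linear example

Under $M_0$ let the $y_i$ be independent $N(0,1)$. Under $M_1$ let $y_i|\theta\sim N(\theta_i,d)$, with independent $\theta_i\sim N(0,1-d)$. The two models give $y$ the same law, so every cross-validatory Bayes factor equals one.

The fitted predictive law for a replicate of $y_i$ is $N\big((1-d)y_i,\,d(2-d)\big)$. Hence

$$[A|S]=\prod_{i\in A\cap S}\frac{\exp\{y_i^2(1-d)/(2-d)\}}{\sqrt{d(2-d)}}\ \ge\ \{d(2-d)\}^{-|A\cap S|/2}.\tag{2.1}$$

Zhou's predictive Bayes factor multiplies $\prod_i[i|U]$ by $\exp\{-\operatorname{tr}(J_n^{-1}I_n)\}$. This penalty depends on the data, so Theorem 2.1 does not cover it. We compute it directly for $n\ge2$, from equations (1.1) and (1.2) of Zhou (2011).

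At the posterior mode, the gradient of $\log\{g_{1,i}\,\pi_1^{1/n}\}$ is the vector $y_i\delta_i-y/n$, where $\delta_i$ is the $i$th coordinate vector. Also $nJ_n=I/\{d(1-d)\}$. The trace is therefore $d(1-d)|y|^2$, and

$$\log\mathrm{PrBF}=-\frac n2\log\{d(2-d)\}+\frac{(1-d)^3}{2-d}\,|y|^2 .$$

For $n=8$ and $d=0.1$, the predictive Bayes factor exceeds $767$ on every data set, and it diverges as $d\to0$. The penalty does not restore a model-free scale.

Overuse also occurs without overlap. Consider matched pairs, each with its own $N(0,\tau)$ nuisance mean, and compare two fixed values of the within-pair difference. As $\tau\to\infty$, deleting either member of a pair removes that pair's entire likelihood ratio. The pseudo Bayes factor then tends to $L_U^2$.

# Chapter 3. Adaptive Intrinsic Bayes Factors

## 3.1 A complete class

The arithmetic intrinsic Bayes factor averages the partial Bayes factors $L_U/L_S$ over training samples. It is valid, although it is not a product. Allowing each weight to depend on its own training sample turns out to account for every valid function.

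Let $\mathcal X$ be the set of positive arrays $x=(x_S)$ indexed by the nonempty subsets of $U$. Put $x_\emptyset=1$ and $x_{\le S}=(x_T)_{T\subseteq S}$. Write $L=(L_S)$.

**Theorem 3.1.** *Let $\Phi:\mathcal X\to[0,\infty)$ be lower semicontinuous. Then $\Phi(L)$ is valid if and only if there are real functions $h_S$ such that*

$$\Phi(x)\le1+\sum_{S\subsetneq U}h_S(x_{\le S})\Big(\frac{x_U}{x_S}-1\Big)\qquad\text{for all }x\in\mathcal X.\tag{3.1}$$

The weights may have either sign. Constant nonnegative weights with sum one give the arithmetic intrinsic Bayes factor.

Call a finitely supported law $\mu$ of $X\in\mathcal X$ *fair* if $E[X_U|X_{\le S}]=X_S$ for every $S$, including $S=\emptyset$.

**Lemma 3a.** *If $\Phi\ge0$ is lower semicontinuous, it suffices to check $E_0\Phi(L)\le1$ on finite sample spaces. The same is true when the null model is required to be simple.*

*Proof.* Choose, for each observation, a countably generated $\sigma$-field such that every $L_S$ is measurable for the corresponding product. Take increasing finite partitions that generate these $\sigma$-fields, and discard null cells. Recording only the cells gives Bayesian models on finite spaces, and a simple null stays simple.

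Their Bayes factors are the $P_0$-conditional expectations of the $L_S$ given the cells of $y_S$. These converge almost surely to $L_S$ by the martingale convergence theorem. Lower semicontinuity and Fatou's lemma finish the proof. □

**Lemma 3b.** *If $\Phi$ is as in Theorem 3.1 and $\Phi(L)$ is valid, then $\int\Phi\,d\mu\le1$ for every fair $\mu$.*

*Proof.* Code the finitely many values of each $X_T$ in a cyclic group. Give the members of $T$ shares that are uniform subject to summing to this code, independently over $T$ given $X$. Let $z_i$ list the shares held by $i$.

Any proper subset of the shares of $X_T$ is uniform and independent of $X$. Thus $z_S$ determines $X_{\le S}$, and its conditional law given $X$ depends only on $X_{\le S}$.

Let $\pi_0$ be the law of $z$ when $X\sim\mu$, and let $\pi_1$ be its law when $X\sim x_U\,\mu(dx)$. The likelihood ratio of $z_S$ is $E[X_U|X_{\le S}]=X_S$.

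Take $\theta=z$. Independently over $i$, let $y_i=z_i$ with probability $1-\epsilon$, and let $y_i$ be uniform otherwise. As $\epsilon\to0$, we have $P_j\to\pi_j$, and $L\to X$ at every point of the support of $\pi_0$. Hence $\int\Phi\,d\mu\le\liminf E_0\Phi(L)\le1$. □

**Lemma 3c.** *Every $x\in\mathcal X$ is an atom of a fair law.*

*Proof.* By Möbius inversion, write $x_S=\prod_{\emptyset\ne T\subseteq S}r_T$ with $r_T>0$. Take independent, positive, finitely valued $R_T$ with mean one and an atom at $r_T$. Put $X_S=\prod_{\emptyset\ne T\subseteq S}R_T$. Since $X_{\le S}$ and $(R_T)_{T\subseteq S}$ determine each other, this law is fair. □

*Proof of Theorem 3.1.* On a finite sample space, $E_0[L_U|y_S]=L_S$, and $L_{\le S}$ is a function of $y_S$. The right side of (3.1) therefore has expectation one. Lemma 3a gives sufficiency.

For necessity, let $\mathcal C$ be the cone of finitely supported nonnegative measures on $\mathcal X$. For $\mu\in\mathcal C$, define a finitely supported array

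$$(\Gamma\mu)(S,z)=\sum_{x:\,x_{\le S}=z}\mu(x)\Big(\frac{x_U}{x_S}-1\Big),\qquad S\subsetneq U.$$

A probability measure $\mu$ is fair exactly when $\Gamma\mu=0$. By Lemma 3c, the cone $W=\Gamma\mathcal C$ contains $-\Gamma\delta_x$ for every point mass $\delta_x$. Hence $W$ is a vector space. On $W$ define

$$q(v)=\inf\Big\{\int(1-\Phi)\,d\mu:\ \mu\in\mathcal C,\ \Gamma\mu=v\Big\}.$$

If $\Gamma\mu=v$ and $\Gamma\nu=-v$, then $\mu+\nu$ is zero or a multiple of a fair law. Lemma 3b gives $\int(1-\Phi)\,d(\mu+\nu)\ge0$. Thus $q$ is finite and $q(0)=0$. It is also subadditive and positively homogeneous.

By the Hahn–Banach theorem there is a linear functional $\lambda\le q$ on $W$. Extend it linearly to all finitely supported arrays, and write it as $\lambda(v)=-\sum h_S(z)v(S,z)$. The inequality

$$1-\Phi(x)\ge q(\Gamma\delta_x)\ge\lambda(\Gamma\delta_x)$$

is (3.1). □

## 3.2 An example with three observations

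Theorem 2.1 shows that valid products are built from orderings of the data. General valid functions need not be. Take $n=3$, let $b_i=\mathbf 1\{x_i>1\}$, and put

$$\Phi^*(x)=1+\frac12\sum_{i<j}\mathbf 1\{b_i\ne b_j\}\Big(\frac{x_U}{x_{ij}}-1\Big).$$

Either no pair or exactly two pairs disagree, so $\Phi^*\ge0$. Its weights are bounded, so it has mean one for every pair of models and under every fair law.

A *sequential* strategy reveals the observations one at a time, in a possibly random and adaptive order. At each step it multiplies its capital by $1-\lambda+\lambda[i|S]$, with $\lambda\in[0,1]$. Both $i$ and $\lambda$ are chosen from $L_{\le S}$. After averaging over the randomization, its final capital has the form

$$\Psi(x)=\sum_{i<j}\{a_{ij}(x_{\le ij})+a'_{ij}(x_{\le ij})\,x_U\},\qquad a_{ij},a'_{ij}\ge0,$$

and it has mean one under every fair law.

No such $\Psi$ dominates $\Phi^*$. Indeed, by Lemma 3c, domination would force $\Psi=\Phi^*$ everywhere. Take $x_{ij}=1$ and $x_i\in\{1/2,2\}$, and let $x_U\to0$. This gives

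$$\sum_{i<j}a_{ij}=\mathbf 1\{b_1=b_2=b_3\}.$$

Every value of $(b_i,b_j)$ extends to a nonconstant triple, so each $a_{ij}$ vanishes at all these points. That is a contradiction. A related gap between stopping rules and sequential tactics appears in Krengel and Sucheston (1981).

# Chapter 4. Simple Null Models

## 4.1 An entropy formula for the scale

Suppose now that $\pi_0$ is a point mass, so that $P_0=f_1\otimes\dots\otimes f_n$. The alternative is still arbitrary. Let $\rho_w^0(k)$ be the supremum of $P_0(B_w\ge k)$ over such pairs.

For a finitely valued random vector $X=(X_1,\dots,X_n)$, define its total correlations by

$$C_S=\sum_{i\in S}H(X_i)-H(X_S),$$

where $H$ is Shannon entropy. For a cross-validatory scheme, let $\lambda_i=\sum_{S\ni i}w_S$ be the total weight with which observation $i$ is tested. Put

$$v(w)=\max\Big\{\max_i\lambda_i,\ \sup_{X:\,C_U>0}\frac{\sum_Sw_SC_S}{C_U}\Big\}.$$

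This is finite because $0\le C_S\le C_U$. It is positive when $w\ne0$, because some $\lambda_i$ is then positive.

**Theorem 4.1.** *Let $B_w$ be a product of positive powers of one or more Gelfand–Dey factors with nonempty test samples.*

*(a) If the test and training samples overlap in some factor, then $\rho^0_w(k)=1$ for all $k>1$.*

*(b) Otherwise $\rho_w^0(k)\le k^{-1/v(w)}$ for all $k>1$, and*

$$\rho_w^0(k)=k^{-1/v(w)+o(1)}\qquad\text{as }k\to\infty.$$

*In case (b), $B_w$ is valid against all simple nulls if and only if $v(w)\le1$.*

The labelling argument at the end of the proof of Theorem 2.1 preserves simple nulls. The exponent and the criterion for validity are therefore the same for i.i.d. models.

*Proof.* Part (a) follows from (2.1) as $d\to0$.

For (b), suppose first that $v(w)\le1$. By Lemma 3a we may assume that the sample spaces are finite. Let $Z=E_0B_w$ and $Q=B_wP_0/Z$. Writing $D$ for Kullback–Leibler divergence, we have

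$$\log Z=\sum_Sw_S\{D(Q_S\|P_{0,S})-D(Q_S\|P_{1,S})\}-D(Q\|P_0).$$

Divergence between marginals increases with $S$, and $w$ is cross-validatory. Hence $\sum_S w_SD(Q_S\|P_{1,S})\ge0$. Since $P_0$ is a product,

$$D(Q_S\|P_{0,S})=C_S+\sum_{i\in S}D(Q_i\|f_i),$$

with $C_S$ computed under $Q$. It follows that

$$\log Z\le\sum_Sw_SC_S-C_U+\sum_i(\lambda_i-1)D(Q_i\|f_i)\le0 .$$

So $B_w$ is valid against simple nulls. Applying this to $w/v(w)$ gives the upper bound on $\rho_w^0$ in general.

For the lower bound, fix $0<v'<v(w)$. We claim that some finite pair of models with a simple null satisfies

$$E_1\log B_w>v'\kappa,\qquad\text{where }\kappa=E_1\log L_U>0.\tag{4.1}$$

If $\lambda_i>v'$ for some $i$, take two simple models that differ only in the law of $y_i$. Then $B_w=L_U^{\lambda_i}$.

Otherwise choose $X$ with $\sum w_SC_S>v'C_U>0$. Under $M_1$ take $\theta=X$, and replace each coordinate independently by uniform noise with probability $\epsilon$. Let $P_0$ be the product of the marginals of $P_1$. Then $E_1\log L_S$ is the total correlation of $y_S$, which tends to $C_S$ as $\epsilon\to0$. This proves (4.1).

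Now take $N=\lceil(\log k)/(v'\kappa)\rceil$ independent copies of this pair, and fix $\delta>0$. By the law of large numbers, the event

$$\{\log B_w\ge Nv'\kappa,\ \ \log L_U\le N(\kappa+\delta)\}$$

has $P_1$-probability at least $1/2$ for large $k$. Its $P_0$-probability is then at least $\frac12e^{-N(\kappa+\delta)}$, and $B_w\ge k$ on it. Letting $k\to\infty$, then $\delta\to0$, and then $v'\uparrow v(w)$ proves the exponent.

Finally, if $v(w)>1$, then $k\rho_w^0(k)\to\infty$, so validity fails. □

For the symmetric schemes of Corollary 2.2, the formula becomes

$$v(w)=\max_{0\le r<n}\frac{c_r+\dots+c_{n-1}}{n-r}.$$

To see this, note that the term $r=0$ equals each $\lambda_i$. Let $\bar C_r$ be the average of $C_S$ over $|S|=r$. By submodularity of entropy, the increments $\bar C_{r+1}-\bar C_r$ are nondecreasing, and the first is zero. Summation by parts gives the upper bound. The term $r\ge1$ is attained by the values at $n$ distinct points of a uniformly random polynomial of degree less than $r$ over a finite field, for which $C_S$ is proportional to $(|S|-r)_+$.

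**Table 4.1.** The root of a Bayes factor that may be read on the usual scale.

| Bayes factor | Any null: $u$ | Simple null: $v$ |
|---|---|---|
| Ordinary | $1$ | $1$ |
| Geometric intrinsic | $1$ | $1$ |
| $\exp(n\bar\ell_r)$, training size $r$ | $n$ | $n/(n-r)$ |
| Pseudo | $n$ | $n$ |
| Posterior | none | none |
| Predictive, with or without its penalty | none | none |

## 4.2 Bayes factors and information inequalities

A vector $b=(b_S)$ is *balanced* if $\sum_{S\ni i}b_S=0$ for every $i$. It is an *information inequality* if $\sum_Sb_SH(X_S)\ge0$ for every finitely valued $X$.

We use two published results.

- Matúš (2007) proved that the cone of information inequalities is not polyhedral when $n\ge4$.
- Chan (2003) proved that every information inequality is the sum of a balanced information inequality and a nonnegative combination of the inequalities $H(X_i|X_{U\setminus i})\ge0$.

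**Corollary 4.2.** *Let $b\ne0$ be balanced, and let $0<\eta\le1/\sum_S|b_S|$. Then*

$$L_U\prod_SL_S^{\eta b_S}$$

*is valid against all simple nulls if and only if $b$ is an information inequality. For $n\ge4$, the cross-validatory schemes that are valid against all simple nulls do not form a polyhedron.*

*Proof.* Put $w=e_U+\eta b$. Every nonempty up-set satisfies $w(\mathcal A)\ge1-\eta\sum|b_S|\ge0$, so $w$ is cross-validatory by Lemma 2a. Balance gives $\lambda_i=1$ for every $i$, and

$$\sum_Sw_SC_S-C_U=-\eta\sum_Sb_SH(X_S).$$

Theorem 4.1 now proves the first statement.

Suppose that the valid schemes formed a polyhedron. So would their intersection with the affine space on which all $\lambda_i=1$. By the first statement, the tangent cone of this intersection at $e_U$ is the cone of balanced information inequalities, which would then be polyhedral. By Chan's theorem the whole cone would be polyhedral, contradicting Matúš' theorem. □

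For a concrete case, Zhang and Yeung (1998) proved that

$$2I(X_3;X_4)\le I(X_1;X_2)+I(X_1;X_3X_4)+3I(X_3;X_4|X_1)+I(X_3;X_4|X_2),$$

and that this does not follow from Shannon's inequalities. Let $b$ be the coefficient vector of the right side minus the left side. The scheme $e_U+b/6$ has Bayes factor

$$B=\Big([2|134]^4\,[1|234]\,[34|12]\,[1|3]^2\,[3|1]\,[1|4]^2\,[14|\emptyset]\,[34|\emptyset]^3\,[23|\emptyset]\,[24|\emptyset]\Big)^{1/6}.$$

It is cross-validatory, and every $\lambda_i$ equals one. By Theorem 4.1, the assertion that $E_0B\le1$ for all alternatives and all simple nulls is equivalent to the Zhang–Yeung inequality. It is therefore true.

The same Bayes factor is invalid against composite nulls, because the up-set generated by $13,14,23,24,34$ has weight $2$.

# Chapter 5. Conclusion and Discussion

## 5.1 Conclusion

Single use of the data can be given an exact meaning. Against arbitrary Bayesian nulls, the valid products are precisely the weighted geometric means of prequential Bayes factors. Every other nontrivial product either has a computable root that is valid or has no model-free scale. Beyond products, adaptive intrinsic Bayes factors form a complete class for lower semicontinuous functions. Against simple nulls, deciding validity contains the problem of deciding balanced information inequalities.

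## 5.2 Discussion

### Fixed models and large samples

Our lower bounds are worst cases at a fixed sample size, and they allow many parameters. They do not conflict with asymptotic results for a fixed regular model, such as the bias correction of Zhou (2011). The example in Section 2.4 has one parameter per observation and lies outside that regime. It shows that a scale of evidence for the predictive Bayes factor must depend on assumptions about the models.

### The null law

For a composite null, all probabilities refer to its prior predictive law, as they do in the classical bound for the ordinary Bayes factor. We make no claim at individual parameter values.

### Remaining questions

The necessity part of Theorem 3.1 uses observations that need not be identically distributed. We have not determined the complete class for i.i.d. models. For simple nulls we have found the tail exponent but not the exact worst-case probability, and we have treated only positive powers of Gelfand–Dey factors.
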